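# Learning the Minimum Eigenvector from Gaussian Data with Limited Memory: A Square-Root Law in the Eigenvalue Spread

Claude

*Autonomous unpublished manuscript*

**Abstract**—The feedback network of Mathew and Reddy finds the minimum eigenvector of an $N\times N$ covariance matrix, but it stores the whole matrix. In this paper, we determine the cost of doing without that storage. The data are independent Gaussian vectors with an unstructured covariance matrix. Its eigenvalue spread is at most $\kappa$, and its two smallest eigenvalues differ by a factor of at least two. For an absolute constant $C$, large $\kappa$ and $N\ge\kappa^C$, every learning rule with at most $N^2/\kappa^C$ bits of memory needs $\Omega(N\sqrt\kappa)$ samples, in the worst case, to reach a fixed small error. A rule with nearly linear memory matches this up to logarithmic factors. In contrast, $O(N)$ samples suffice if the sample covariance is stored. A similar lower bound is obtained for ill-conditioned linear regression with small noise.

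## I. INTRODUCTION

Pisarenko's method, total least squares and null steering all require the eigenvector belonging to the smallest eigenvalue of a covariance matrix $R$ (the *minimum eigenvector*). It solves

$$\min_w\ w^TRw\quad\text{subject to}\quad w^Tw=1. \tag{1.1}$$

Methods for (1.1) are of two kinds. Those of the first kind hold an estimate of $R$. An example is the network of Mathew and Reddy [1], which carries $R$ in its $N^2$ feedback weights. Those of the second kind keep a few vectors and update them as samples arrive. Examples are Thompson's algorithm [2] and the anti-Hebbian rules [3].

Mathew and Reddy contrast their network with Hebbian rules such as Oja's [4], which seek the principal eigenvector. For that problem, a few vectors are nearly as good as the whole matrix [5]. For the minimum eigenvector, the known rules of the second kind slow down as the eigenvalue spread $\kappa$ grows. We ask whether this is a defect of those rules or a property of the problem.

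Raz [6] proved that limited memory can force a learner to use many more samples. Sharan, Sidford and Valiant [7] treated linear regression with isotropic Gaussian data, obtaining a bound of order $N\log\log(1/\varepsilon)$ for accuracy $\varepsilon$. This was recently raised to $N\log(1/\varepsilon)$ [8]. It was conjectured in [7] that subquadratic memory also forces a polynomial dependence on the condition number. Dagan, Kur and Shamir [9] showed that quadratic memory is needed to find a null vector of about $N$ streamed vectors, and Price and Xun [10] gave space bounds for principal components of adversarial streams. Polynomial lower bounds are known for matrix-vector queries [11], [12] and for separation oracles with limited memory [13]. They do not apply to a stream of random samples.

In this paper, we show that the slowdown belongs to the problem. For independent Gaussian samples and $N\ge\kappa^C$, the worst-case sample size is $N\sqrt\kappa$, up to logarithmic factors, for every memory size from order $N\log N$ to $N^2/\kappa^C$ bits. The update rule is unrestricted. The proof also confirms the conjecture of [7] for memory $N^{2-\delta}$ and condition numbers up to a small power of $N$.

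Section II formulates the problem. The lower bounds are proved in Section III. Section IV gives algorithms that match them, and Section V concludes.

## II. FORMULATION OF THE PROBLEM

A *learner with $S$ bits* has at most $2^S$ states. On receiving a sample, it moves to a state that depends on the old state and the sample. Its output depends on the final state. These maps may be randomized, time dependent and arbitrarily hard to compute.

Let $\mathcal R(N,\kappa)$ be the set of $N\times N$ covariance matrices whose eigenvalues satisfy

$$1/\kappa\le\lambda_1,\qquad 2\lambda_1\le\lambda_2\le\dots\le\lambda_N\le1. \tag{2.1}$$

The learner sees independent samples from $\mathcal N(0,R)$. Its error is the sine of the angle between its output and the minimum eigenvector.

We reduce to this from the following *resolvent problem*. Let $O$ be Haar distributed on $SO(m)$, let $L\ge4$, and put

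$$\rho=1-1/L,\qquad \Theta(O)=(I-\rho O)^{-1},\qquad \Psi(O)=\Theta(O)-I=\rho O\,\Theta(O).$$

Both matrices have norm at most $L$. The learner has free access to $b=P_0\xi$, where $\xi$ is standard Gaussian and $P_0$ is a fixed orthogonal projector. Its rank is $m-n$, with $n\ll m$ given in (3.2). The learner sees independent pairs

$$(z,y),\qquad y=Oz+\sigma\omega, \tag{2.2}$$

with $z,\omega$ independent and standard Gaussian. It must estimate $\theta=\Theta(O)b$ or, equivalently, $\Psi(O)b$.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. The constants $C,c_0$, and those implied by $\mathcal O(\cdot)$, are absolute.

## III. ANALYSIS OF LEARNERS WITH LIMITED MEMORY

### A. The Lower Bounds

**Theorem 1:** Let $0<\varepsilon\le1/64$, $\sigma>0$ and $\Lambda=\max(\Lambda_0,L,1/\sigma,1/\varepsilon)$, where $\Lambda_0$ is a large absolute constant. Suppose $m\ge\Lambda^{1100}$ and $S\le m^2\Lambda^{-1100}$. If a learner with $S$ bits sees at most $\frac18mL\log(1/\varepsilon)$ pairs (2.2), then its output $u$ satisfies

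$$\Pr\{|u-\theta|\le\varepsilon\sqrt{Lm}\}\le\exp(-m\Lambda^{-700}/2).$$

The proof occupies Sections III-B to III-D. There we also show that $|\theta|^2\le Lm$, except with probability $\mathcal O(\exp(-m\Lambda^{-700}))$.

**Theorem 2:** There are absolute constants $C,c_0,\varepsilon_0,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$ and $N\ge\kappa^C$. For every learner with at most $N^2/\kappa^C$ bits and at most $c_0N\sqrt\kappa$ samples, there is an $R\in\mathcal R(N,\kappa)$ on which its error exceeds $\varepsilon_0$ with probability at least $9/10$.

*Proof:* Take $m=N-1$, $L=\lfloor\sqrt{\kappa/12}\rfloor$, $\sigma=L^{-2}$ and $\tilde b=b/\sqrt{Lm}$. From each pair (2.2), form

$$x=(y-\rho z,\ \tilde b^Ty)+(\text{independent white Gaussian noise of variance }L^{-2}/2).$$

Given $(O,b)$, these vectors are independent and Gaussian, with covariance

$$R'=C_1^TC_1+\sigma^2C_2^TC_2+\tfrac12L^{-2}I,\qquad C_1=[I-\rho O,\ \tilde b],\quad C_2=[I,\ \tilde b]. \tag{3.1}$$

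With probability at least $1/2$ we have $|b|^2\le2m$ and $|\theta|^2\le Lm$. We condition on this event.

The null space of $C_1$ is spanned by $w_*=(\theta/\sqrt{Lm},-1)$. The nonzero eigenvalues of $C_1^TC_1$ are those of $C_1C_1^T$, so they lie in $[L^{-2},5]$. The middle term of (3.1) has norm at most $2L^{-4}$. Hence $R'/6\in\mathcal R(N,\kappa)$, and its minimum eigenvector makes an angle $\mathcal O(L^{-2})$ with $w_*$.

Run the learner on the vectors $x/\sqrt6$, and scale its output to have last entry $-1$. Since $|w_*|\le\sqrt2$, an error of at most $\varepsilon_0$ gives $\theta$ within $\mathcal O(\varepsilon_0+L^{-2})\sqrt{Lm}\le\sqrt{Lm}/64$. By Theorem 1, this has conditional probability less than $1/10$. The same is therefore true for some fixed $(O,b)$. ∎

**Corollary 1:** For each $\delta\in(0,1)$ there is a $\delta'>0$ such that, for large $N$ and $\kappa=N^{2\delta'}$, reaching error $\varepsilon_0$ on $\mathcal R(N,\kappa)$ with $N^{2-\delta}$ bits requires $\Omega(N^{1+\delta'})$ samples.

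This is Theorem 2 with $\kappa=N^{\delta/C}$.

**Corollary 2:** Let $\kappa\ge\kappa_0$, $\varepsilon\le1/128$ and $m\ge(\kappa/\varepsilon)^C$. There is a family of Gaussian linear regression problems, of dimension $m$ and condition number at most $\kappa$, with the following properties. Least squares attains relative coefficient error $\varepsilon$ with probability $9/10$ from $2m+2$ samples. A learner with at most $m^2(\varepsilon/\kappa)^C$ bits that does so throughout the family needs $c_0m\sqrt\kappa\log(1/\varepsilon)$ samples.

*Proof:* Take $L=\lfloor\sqrt{\kappa/5}\rfloor$ and $\sigma=\varepsilon/(10L)$. The regressor $f=y-\rho z$ has a covariance $\Sigma$ with spectrum in $[L^{-2},5]$. The response is $b^Ty=\theta^Tf-\sigma(\theta-b)^T\omega$. Thus the regression coefficient is $\theta-\sigma^2\Sigma^{-1}(\theta-b)$, which is within $\varepsilon^2|\theta|$ of $\theta$. Theorem 1, applied with $2\varepsilon$, gives the lower bound. The residual variance is at most $\sigma^2|\theta|^2$, so least squares has mean square error at most $\sigma^2|\theta|^2\operatorname{tr}\Sigma^{-1}/(m+1)\le\varepsilon^2|\theta|^2/100$. ∎

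*Discussion:* We prove Theorem 1 by removing one batch of samples at a time, in the spirit of round elimination [14]. A batch reveals $O$ on a small subspace. The part of $b$ that it leaves unresolved is rotated into a fresh random vector, giving a slightly smaller copy of the same problem.

The difficulty is that the memory already depends on $O$, and the rotation disturbs this dependence. A direct estimate multiplies the information loss at every batch, and so handles only logarithmically many batches. We show instead that whenever the rotation is expensive, a small shift of the input *increases* the probability of success. The losses then add. This dichotomy is related to density restoration [15], and the bound on the score of a short message is of the type used in [16].

### B. Parameters and Standard Estimates

Put

$$n=\lfloor m\Lambda^{-12}\rfloor,\quad c=n/m,\quad \alpha=\sqrt{1-c(1-\rho^2)},\quad \gamma=\Lambda^{-18},$$
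$$\nu=\Lambda^{-48},\quad K=4\nu^{-2},\quad \eta=\gamma/K,\quad \Delta=m\Lambda^{-700},\quad k=\lceil\nu^2\Delta/\Lambda\rceil. \tag{3.2}$$

Note that $c^{3/2}\le\gamma$. Call an event *rare* if its probability is $\mathcal O(e^{-3\Delta})$. Each of the following bounds holds outside a rare event [17], [18].

- **(F1)** For a standard Gaussian vector $X$ and fixed $G,v$, we have $|X^TGX-\operatorname{tr}G|\le C(\|G\|_F\sqrt\Delta+\|G\|\Delta)$ and $|v^TX|\le C|v|\sqrt\Delta$.
- **(F2)** Standard Gaussian matrices of sizes $m\times n$ and $m\times m$ have norms at most $2\sqrt m$ and $3\sqrt m$. In the square case, also $\mathbb E(\|G\|-3\sqrt m)_+\le e^{-m/2}$.
- **(F3)** For fixed projectors $P',P''$ of rank at most $n+1$ and fixed unit vectors $v,v'$, we have $\|P'OP''\|\le C\sqrt c$ and $|v^TOv'|\le\gamma$.
- **(F4)** For any fixed projector $P'$, we have $|\operatorname{tr}P'\Psi(O)|\le\gamma m$.

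To see (F4), note that $\mathbb E\Psi$ is a multiple of $I$, and that $\mathbb E\operatorname{tr}O^j\in\{0,1\}$ for $1\le j\le m/2$ [19]. (These moments agree on the orthogonal and special orthogonal groups.) So the mean of the trace is $\mathcal O(L)$. The trace is $L^2\sqrt m$-Lipschitz in the Frobenius norm, and concentration on $SO(m)$ bounds the exceptional probability by $2\exp(-c_0\gamma^2m^2/L^4)$.

Since $(1-\rho^2)\Theta^T\Theta=I+\Psi+\Psi^T$, (F1) and (F4) give $Lm/3\le|\Theta b|^2\le Lm$ outside a rare event. Further, $|\Psi b|=\rho|\Theta b|$, and the component of $\Psi b$ along a direction chosen independently of $\xi$ is $\mathcal O(L\sqrt\Delta)$. Consequently,

$$\text{if $(u,O)$ is independent of $\xi$, then }\{|u-\Psi(O)b|\le\tfrac14\sqrt{Lm}\}\text{ is rare.} \tag{3.3}$$

### C. Elimination of One Batch

We need a class of learners that is closed under the induction. A *view of precision $p$* is $Y=\sqrt m\,O+p^{-1/2}G$, with $G$ a standard Gaussian matrix. *Advice of size $s$* is a random element $M$ drawn, given $Y$, with a density $q(M|Y)\le e^s$ relative to a fixed probability measure. The density may have total mass less than one. The missing mass counts as a loss, and we then say that the advice aborts.

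A *$(T,s,p,e)$-strategy* has free access to such advice and to an independent standard Gaussian *challenge* $\xi$. It sees $T$ fresh batches of $n$ pairs (2.2), and retains $S$ bits after each batch. It *wins* if its output satisfies $|u-\Psi(O)P_0\xi|\le e\sqrt m$. The projector $P_0$, of rank $m-n$, is part of the strategy.

**Lemma 1:** Let $T\ge1$, $s\le m^2\Lambda^{-900}$ and $\gamma^{-2}\le p\le3\Lambda^{14}\gamma^{-2}$. Suppose that a $(T,s,p,e)$-strategy wins with probability $\varpi\ge e^{-3\Delta/4}$. Then some strategy with parameters

$$\big(T-1,\ \ s+m^2\Lambda^{-1000},\ \ p+2\gamma^{-2},\ \ (e+CL^2\gamma)/\alpha\big)$$

wins with probability at least $\varpi\exp(-\Delta\Lambda^{-14}/4)$. If $T=1$, its output does not use its challenge.

*Proof:*

**Step 1: What the first batch reveals.** Let $Z$ be the $m\times n$ matrix of the vectors $z$ in the first batch. Let $P$ project onto its range, and put $Q=I-P$. By (F2), (F3) and averaging, we can fix $Z$ of rank $n$ so that $\|Z\|\le2\sqrt m$, $\|(I-P_0)P\|\le C\sqrt c$, and the winning probability is at least $\varpi/2$. Replacing $q$ by $(q+1)/2$ loses at most another factor of two, and ensures that $1/2\le q\le e^s$.

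Let $\hat O=(O+\gamma G_0/\sqrt m)P$, with $G_0$ standard Gaussian. As $4\gamma^2\le\sigma^2$, the batch can be generated by adding independent Gaussian noise to $\hat OZ$. With $b=P_0\xi$, define

$$w=(I-\rho\hat O)^{-1}b,\qquad a=Qw=B\xi,$$

where the matrix $B$ depends only on $\hat O$. Then $b=a+(I-\rho O)Pw+\rho(OP-\hat O)w$, so

$$\Theta(O)b=Pw+\Theta(O)a+\rho\,\Theta(O)(OP-\hat O)w. \tag{3.4}$$

Introduce an independent standard Gaussian vector $\zeta$, and put $\bar\zeta=Q\zeta$ and $X=(\xi,\zeta)$. Outside a rare event,

$$\|\hat O-OP\|\le3\gamma,\qquad\|(I-\rho\hat O)^{-1}\|\le4,\qquad|X|\le2\sqrt m,$$
$$|\bar\zeta|^2=m-n+\mathcal O(\gamma m),\qquad|a|=\alpha|\bar\zeta|+\mathcal O(\gamma\sqrt m),\qquad|a^T\bar\zeta|\le\gamma m. \tag{3.5}$$

The bound on the inverse follows from (F3) and $(I-\rho OP)^{-1}=I+\rho O(I-\rho POP)^{-1}P$. To find $|a|$, put $v=(I-\rho POP)^{-1}Pb$, so that $a=Qb+\rho QOv+\mathcal O(\gamma\sqrt m)$. By (F1), $|b|^2=m-n+\mathcal O(\gamma m)$ and $|Pb|^2=c|b|^2+\mathcal O(\gamma m)$. By (F3),

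$$|v-Pb|+|POv|=\mathcal O(c\sqrt m),\qquad|PO^TQb|=\mathcal O(\sqrt{cm}),\qquad(Qb)^TOPb=\mathcal O(\gamma m).$$

Hence $|a|^2=|b|^2-(1-\rho^2)|Pb|^2+\mathcal O(\gamma m)=\alpha^2|b|^2+\mathcal O(\gamma m)$. The rest of (3.5) follows from (F1) and (F2).

Let $F_0(O,\hat O,M,X)$ be the conditional probability of winning, multiplied by the indicator of (3.5). Then $\mathbb EF_0\ge\varpi/8$.

**Step 2: The directions to which the advice is sensitive.** Generate the view in two stages,

$$Y'=\sqrt m\,O+\tau_2G_2,\qquad Y=Y'+\tau_1G_1,$$

with $\tau_2^{-2}=p+\gamma^{-2}$ and $\tau_1^2+\tau_2^2=1/p$. Then $\beta:=\tau_1^{-2}+\tau_2^{-2}\le\Lambda^{66}$. Define the score

$$H=\tau_1^{-1}\,\mathbb E[G_1\mid Y',M].$$

We use the following standard consequence of the entropy inequality:

$$\text{a law with density at most $e^\ell$ relative to $\mathcal N(0,I)$ has a mean of norm at most $\sqrt{2\ell}$.} \tag{3.6}$$

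It gives $\|H\|_F^2\le2\beta(s+1)\le\beta\nu^2km$. By Jensen's inequality and (F2), $\|H\|\le4\sqrt{\beta m}$ outside a rare event.

Let $U\Sigma V^T$ be a best rank-$k$ approximation of $H$, and let $H_1$ be the remainder. Then

$$\|H_1\|\le\nu\sqrt{\beta m},\qquad\|H_1\|_F\le\nu\sqrt{\beta m\Delta}. \tag{3.7}$$

Choose a $2m\times2k$ matrix $W$ with orthonormal columns such that $V^TB\xi$ and $V^TQ\zeta$ are linear functions of $W^TX$. It depends only on $(Y',M,\hat O)$.

**Step 3: Two operations.** We enlarge the probability space by *hints* $h=(h_1,\dots,h_j)$, with $j\le K$. Given the other variables, the $h_i\in\mathbb R^{2m}$ are independent with laws $\mathcal N(d_i,\eta^2I)$. Here $d_i$ depends only on $(Y',M,\hat O)$, and $|d_i|\le C\sqrt\Delta$. The vector $X$ is always standard Gaussian and independent of everything else.

Starting from $F_0$ and no hints, we modify a function $F(O,\hat O,M,h,X)\in[0,1]$ by two operations.

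- A **shift** adds a hint $h_{j+1}$, replaces the argument $X$ by $\sqrt{1-\eta^2}\,X+h_{j+1}$, and multiplies $F$ by the indicator of $|h_{j+1}|\le3\eta\sqrt m$.
- A **turn** replaces the argument $O$ by $Oe^{\phi A}$.

Here $\phi\le m^{-2}$ is fixed, with $\pi/(2\phi)$ an integer. To define $A$, round the entries of $B\xi$ to multiples of $\Lambda^{-800}$, apply $Q$, and call the result $\hat a$. Then

$$A=\frac{\bar\zeta\hat a^T-\hat a\bar\zeta^T}{\big(|\hat a|^2|\bar\zeta|^2-(\hat a^T\bar\zeta)^2\big)^{1/2}},$$

with $A=0$ if the denominator vanishes. Thus $e^{\phi A}$ rotates $\hat a$ toward $\bar\zeta$ through the angle $\phi$, and fixes the range of $P$ pointwise.

After any sequence of these operations, $F$ equals $F_0(Og,\hat O,M,X_0)$ times the indicators. Here $g$ is a product of the rotations, and $X_0$ is obtained from $X$ by the successive shifts. On $\{F>0\}$, all the intermediate values of $X$ lie within $\mathcal O(K\eta\sqrt m)=\mathcal O(\gamma\sqrt m)$ of $X_0$. By (3.5), we then have $\|B\|\le4$, and the denominator of $A$ is at least $m/2$.

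Let $f$ be the conditional density of the hints relative to independent $\mathcal N(0,\eta^2I)$ vectors. Whenever all $|h_i|\le3\eta\sqrt m$,

$$|\log f|\le CK\sqrt{m\Delta}/\eta\le\nu^2m. \tag{3.8}$$

Suppose that $\mathbb EF\ge e^{-\Delta}$. Let $\Pr_F$ and $\mathbb E_F$ refer to the law weighted by $F/\mathbb EF$. Rare events have $\Pr_F$-probability $\mathcal O(e^{-2\Delta})$. There are two cases.

**Step 4: If $\Pr_F\{|W^TX|^2>\nu^2\Delta\}\ge m^{-2}$, some shift multiplies $\mathbb EF$ by at least $e^{\nu^2\Delta/4}$.**

By (F1), we may also require $|W^TX|^2\le C\Delta$, losing at most half of this probability. Round $W^TX$ to $\mathbb Z^{2k}$. There are at most $(C\Delta/k)^k\le e^{Ck\log\Lambda}$ possible values. Let $t$ be the most likely of them on this event, and take $d_{j+1}=Wt$.

The substituted vector $\sqrt{1-\eta^2}\,X+h_{j+1}$ has conditional law $\mathcal N(Wt,I)$. Its density relative to $\mathcal N(0,I)$, evaluated at $X$, is

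$$\exp\big(\tfrac12|W^TX|^2-\tfrac12|W^TX-t|^2\big).$$

On the selected event, this is at least $\exp(\nu^2\Delta/2-k)$. The event $|h_{j+1}|>3\eta\sqrt m$ is rare. So the new expectation is at least

$$\tfrac12m^{-2}\exp\big(\nu^2\Delta/2-Ck\log\Lambda\big)\,\mathbb EF-\mathcal O(e^{-3\Delta})\ \ge\ e^{\nu^2\Delta/4}\,\mathbb EF.$$

**Step 5: Otherwise, a turn multiplies $\mathbb EF$ by at least $\exp(-C\phi\sqrt\beta\,\nu\Delta)$.**

For fixed $(\hat O,X)$, substitute $O\mapsto Oe^{-\phi A}$ in the new expectation. This preserves Haar measure. It also preserves $OP$, and hence the density of $\hat O$. Only the likelihood of $(M,h)$ changes, because the mean of $Y'$ moves by $D=\sqrt m\,O(e^{-\phi A}-I)$. The Gaussian change of measure and Jensen's inequality give

$$\log\frac{\mathbb EF_{\rm new}}{\mathbb EF}\ \ge\ \mathbb E_F\Big[\langle G_2/\tau_2,D\rangle-\tfrac12\beta\|D\|_F^2\Big]. \tag{3.9}$$

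Write $G_2/\tau_2=G_1/\tau_1+\Xi$. The hints do not depend on $G_1$ once $(Y',M,\hat O)$ is given. So $G_1/\tau_1$ may be replaced by $H$ in (3.9). Likewise, $\Xi$ may be replaced by $\Gamma=\mathbb E[\Xi\mid O,\hat O,M,h]$.

Now $\Xi$ is uncorrelated with $\tau_1G_1+\tau_2G_2$, and so it is independent of $(O,\hat O,Y,M)$. Its entries are independent $\mathcal N(0,\beta)$ variables. By (3.8), further conditioning on the hints multiplies its density by at most $e^{2\nu^2m}$. Thus (3.6) gives

$$\|\Gamma\|_F\le2\nu\sqrt{\beta m}\quad\text{on }\{F>0\}. \tag{3.10}$$

In other words, the hints create no new sensitive directions.

On $\{F>0\}$ we have $\|H+\Gamma\|_F\le m$. The terms of order $\phi^2$ in (3.9) therefore contribute $\mathcal O(\phi)$. So does any event of $\Pr_F$-probability $\mathcal O(m^{-2})$. We may thus discard rare events and assume that $|W^TX|\le\nu\sqrt\Delta$.

The term of first order is at most $C\phi\,m^{-1/2}|\Phi(H+\Gamma)|$ in absolute value, where

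$$\Phi(G)=\bar\zeta^T(O^TG-G^TO)B\xi.$$

In writing this we replaced $\hat a$ by $B\xi$, which costs at most $C\phi\sqrt\beta\,m\Lambda^{-800}\le C\phi\sqrt\beta\,\nu\Delta$.

The matrices $O,B,U,H_1,\Gamma$ are independent of $X$ under the unweighted law, and $\Phi$ is bilinear in $(\xi,\zeta)$. By (F1), (3.7) and (3.10),

$$|\Phi(H_1+\Gamma)|\le C\sqrt{\beta m}\,\nu\Delta.$$

For the remaining part,

$$|\Phi(U\Sigma V^T)|\le\|H\|\big(|U^TO\bar\zeta|\,|V^TB\xi|+|V^T\bar\zeta|\,|U^TOB\xi|\big).$$

The factors containing $U$ are $\mathcal O(\sqrt\Delta)$ by (F1). Those containing $V$ are at most $4|W^TX|\le4\nu\sqrt\Delta$. So this part is also $\mathcal O(\sqrt{\beta m}\,\nu\Delta)$, which proves Step 5.

**Step 6: Completing the rotation.** Apply Step 4 whenever its hypothesis holds, and Step 5 otherwise, until the turns total $\pi/2$. All the turns together lower $\log\mathbb EF$ by at most $C\sqrt\beta\,\nu\Delta\le C\Lambda^{-15}\Delta$. Hence $\mathbb EF\ge e^{-\Delta}$ throughout. Each shift raises $\log\mathbb EF$ by at least $\Delta/K$, while $\mathbb EF\le1$. So fewer than $K$ shifts occur.

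In the final model, call the Haar matrix $O'$ and put $O=O'g$. Let $b,w,a$ be computed from $X_0$, and let $\hat a,\bar\zeta$ be computed from the final $X=(\xi,\zeta)$. On $\{F>0\}$, all the generators $A$ lie within $\mathcal O(\gamma)$ of one another. Hence $g$ is within $\mathcal O(\gamma)$, in spectral norm, of the quarter turn in the plane of $\hat a$ and $\bar\zeta$. By (3.5),

$$ga=\alpha\bar\zeta+\mathcal O(\gamma\sqrt m).$$

Put $\psi=\Psi(O')\bar\zeta$. Since $\zeta$ is independent of $(O',\hat a)$, (F1) and (F4) show that $\psi^T\bar\zeta$ and $\psi^T\hat a$ are $\mathcal O(\gamma m)$ outside a rare event. Thus $g\psi=\psi+\mathcal O(L\gamma\sqrt m)$. Using $\rho O'(\bar\zeta+\psi)=\psi$, we get

$$(I-\rho O'g)(a+\alpha\psi)=a+\mathcal O(L\gamma\sqrt m).$$

Multiplying by $\Theta(O)$ and substituting in (3.4) yields

$$\Psi(O)b=w-b+\alpha\,\Psi(O')Q\zeta+\mathcal O(L^2\gamma\sqrt m). \tag{3.11}$$

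**Step 7: The new strategy.** Its unknown matrix is $O'$, its challenge is $\zeta$, and its projector is $Q$. Its advice consists of:

1. $M$, the hints and $\xi$, which together determine the old challenge;
2. the at most $K+1$ vectors $\hat a$ used in the turns, and a similarly rounded copy $\hat w$ of $w$;
3. the state of the old strategy after the first batch, generated from $\hat O$.

The advice aborts if some $|h_i|>3\eta\sqrt m$, or if a vector in item 2 has norm above $C\sqrt m$. Neither happens on $\{F>0\}$. Shifts act separately on the two halves of $X$, so the advice is independent of $\zeta$.

The advice depends on $O'$ only through $Y'$ and $\hat O$. These come from independent views of precisions $p+\gamma^{-2}$ and $\gamma^{-2}$. By sufficiency, both can be generated from one view of precision $p+2\gamma^{-2}$. The Gaussian vector $\xi$ adds nothing to the size. By (3.8), the size grows by at most

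$$\nu^2m+CKm\log\Lambda+S\le m^2\Lambda^{-1000}.$$

From its advice and challenge, the new strategy computes $g$. It converts each pair $(z,y)$ for $O'$ into $(g^{-1}z,y)$, which is a correctly distributed pair for $O=O'g$. It feeds these pairs to the old strategy, obtains the output $u$, and returns $(u-\hat w+b)/\alpha$.

Since $OP=O'P$, the simulated run wins, with (3.5) and the bounds on the hints satisfied, with probability $\mathbb EF$. By (3.11), the new strategy wins with probability at least

$$\tfrac18\varpi\exp(-C\Lambda^{-15}\Delta)-\mathcal O(e^{-3\Delta})\ge\varpi\exp(-\Delta\Lambda^{-14}/4).$$

If $T=1$, no pairs remain to be converted, so the output does not use $\zeta$. ∎

### D. Proof of Theorem 1

Suppose that the learner succeeds with probability above $e^{-\Delta/2}$. Group its samples into $T\ge1$ batches, padding the last. Then $Tn<\frac14mL\log(1/\varepsilon)$ and $T\le\Lambda^{14}$. Subtracting $b$ from its output gives a $(T,0,\gamma^{-2},\varepsilon\sqrt L)$-strategy.

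Apply Lemma 1 $T$ times. Its hypotheses on size, precision and winning probability hold at every application. The final strategy ignores its challenge, wins with probability at least $e^{-3\Delta/4}$, and has tolerance

$$e\le\alpha^{-T}\big(\varepsilon\sqrt L+CTL^2\gamma\big)\le2\varepsilon\sqrt L\,\alpha^{-T}.$$

Since $\alpha^{-T}\le\exp(2cT/L)\le\varepsilon^{-1/2}$, we have $e\le\sqrt L/4$. This contradicts (3.3). ∎

## IV. ALGORITHMS THAT ATTAIN THE BOUNDS

The following upper bounds use known ideas, in particular stochastic acceleration [20] and the noisy power method [21]. We include proofs so that the comparison is made within one model.

**Theorem 3:** Fix an error $\varepsilon>0$, and let $\kappa\ge2$. Each of the following is achieved with probability at least $9/10$, with constants depending only on $\varepsilon$.

- (a) For $R\in\mathcal R(N,\kappa)$, the minimum eigenvector is found with $\mathcal O(N)$ samples and $\mathcal O(N^2\log N\kappa)$ bits.
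- (b) It is also found with $\mathcal O(N\sqrt\kappa\log^2N)$ samples and $\mathcal O(N\log N\kappa)$ bits.
- (c) If the gap condition in (2.1) is replaced by $\lambda_N\ge2\lambda_{N-1}$, the principal eigenvector is found with $\mathcal O(N\log^2N)$ samples and $\mathcal O(N\log N\kappa)$ bits.

*Proof:* (a) The sample covariance of $CN/t^2$ samples satisfies $(1-t)R\preceq\hat R\preceq(1+t)R$ with probability at least $0.95$ [17]. If $w$ is its unit minimum eigenvector, with error $e$, then

$$\lambda_1(1+e^2)\le w^TRw\le\lambda_1(1+t)/(1-t).$$

Take $t=\varepsilon^2/4$. By [1, Theorem 2], $w$ is the direction of the minimizers of the Mathew–Reddy energy built from $\hat R$, for a sufficiently large penalty.

(b) Rescale so that the spectrum lies in $[1/(2\kappa),1/2]$, and put $\vartheta=1-(2\kappa)^{-1/2}$. Starting from $w_{-1}=0$ and $w_0=b$, run

$$v_j=w_j+\vartheta(w_j-w_{j-1}),\qquad w_{j+1}=(I-\hat R_j)v_j$$

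for $\lceil C\sqrt\kappa\rceil$ steps, and return $\sum_jw_j$. Here $\hat R_jv_j$ is accumulated from $n_0$ fresh samples, without storing $\hat R_j$.

At an eigenvalue $\lambda$, the noiseless recursion has characteristic roots $t,\bar t$ with

$$|t|^2=(1-\lambda)\vartheta,\qquad|1-t|^2=\lambda,\qquad\operatorname{Im}t\ge c_0\sqrt\lambda.$$

Its impulse response is $\operatorname{Im}(t^{j+1})/\operatorname{Im}t$. The squares of the response sum to at most $C/\lambda^2$. Its $j$th partial sum is $(1+\mathcal O(\vartheta^{j/2}))/\lambda$.

The errors $(R-\hat R_j)v_j$ are martingale differences, with conditional covariance at most $2(v_j^TRv_j)R/n_0$. Each acts as a further impulse. Hence $\mathcal E=\sum_j\mathbb E\,v_j^TRv_j$ satisfies

$$\mathcal E\le C\,b^TR^{-1}b+(CN/n_0)\,\mathcal E.$$

So $\mathcal E\le C|b|^2/\lambda_1$ once $n_0/N$ is large. It follows that $\lambda_1$ times the returned vector is $\Pi b+r$. Here $\Pi$ is a polynomial in $R$, with eigenvalue at least $0.99$ on the minimum eigenvector and at most $0.51$ in modulus on the others. The vector $r$ has mean zero and variance at most $C|b|^2/n_0$ in every direction.

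Repeat this $\mathcal O(\log N)$ times, normalizing each time, from a random start. With probability at least $0.95$, the initial cosine with the minimum eigenvector is at least $c_0/\sqrt N$. Take $n_0=CN\log N/\varepsilon_1^2$, with $\varepsilon_1$ small in terms of $\varepsilon$. By Chebyshev's inequality, with probability at least $0.98$ every round has $|r|\le\varepsilon_1|b|$, and a component of $r$ along that eigenvector of at most $\varepsilon_1|b|/\sqrt N$. The tangent $\chi$ of the angle then obeys $\chi_{\rm new}\le0.7\chi+2\varepsilon_1$, which gives (b).

(c) Apply the last paragraph to $\hat Rb/\lambda_N$, which has the same form $\Pi b+r$.

In each case the stored numbers, and the effect of a rounding error, are polynomially bounded in $N\kappa$ with high probability. Hence $\mathcal O(\log N\kappa)$ bits per number suffice. ∎

## V. CONCLUSIONS

For independent Gaussian data with a constant relative eigenvalue gap, the two ends of the spectrum behave differently under a memory constraint. The principal eigenvector can be learned with nearly linear memory from a nearly linear number of samples. For $N\ge\kappa^C$, learning the minimum eigenvector requires either more than $N^2/\kappa^C$ bits or order $N\sqrt\kappa$ samples. The storage used by a network such as that of [1] therefore gives a saving in data that no rule with a few vectors can reproduce.

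The exponent $C$ is large and has not been optimized, and memory sizes between $N^2/\kappa^C$ and $N^2$ remain open. The lower bound concerns general covariance matrices. It does not cover the Toeplitz matrices of a stationary scalar series, which are described by $N$ numbers.
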